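# EFFICIENT PARAMETRIC INFERENCE FOR ERGODIC MCKEAN-VLASOV STOCHASTIC DIFFERENTIAL EQUATIONS, WITH OR WITHOUT PHASE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One stationary path of a $d$-dimensional McKean-Vlasov equation is observed on $[0,T]$, either continuously or with a step $\Delta$ such that $T\Delta^2\to0$. We construct an explicit estimator of the drift parameters which requires neither the computation of an invariant distribution nor any simulation. We prove that it is asymptotically normal and, under a transversality condition, locally asymptotically minimax. In the scalar convex model of Genon-Catalot and Larédo, the condition is automatic and the estimator has the asymptotic variance of the exact maximum likelihood estimator, which their contrast estimator does not attain in general. The drift need not be a gradient, and the invariant distribution may be non-unique, unstable or critical. At a fold of the set of invariant distributions, one linear combination of the parameters is estimated faster than $\sqrt T$. For the double-well model, optimality holds at every temperature and in every phase.

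*MSC2020 subject classifications:* 60J60, 62F12, 62M05.

*Keywords and phrases:* McKean-Vlasov equations, asymptotic efficiency, phase transitions, linear response, discrete observations, long time asymptotics.

## 1. Introduction

McKean-Vlasov equations [16] describe a typical particle in a large population with mean-field interaction. Unlike ordinary elliptic diffusions, they can have several invariant distributions, whose number changes with the parameters [6].

Their statistical study follows two lines. In the first one, many particles are observed on a fixed time interval. Likelihood methods go back to [15], and local asymptotic normality is proved in [7], [14]. In the second one, which we follow, a single path is observed for a long time. Consider the equation in $\mathbb R^d$

$$dX_t=S_\theta(X_t,\mu_t)\,dt+\sigma(X_t)\,dB_t,\qquad S_\theta(x,\mu)=\int\varphi_\theta(x,y)\,\mu(dy),\tag{1}$$

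where $B$ is a Brownian motion, $\mu_t$ is the law of $X_t$ and $\theta\in\Theta\subset\mathbb R^p$ is unknown. In a stationary regime, $\mu_t$ is an invariant distribution $\pi$. The likelihood involves $\pi$, which depends on $\theta$ implicitly and may not even be a function of $\theta$.

The closest work is that of Genon-Catalot and Larédo [8], which follows their study [9] of polynomial interactions. They take $d=1$, $\sigma$ constant and $\varphi_\theta(x,y)=-b(\alpha,x)-\Phi(\beta,x-y)$, where $b$ and $\Phi$ derive from convex potentials. They estimate $\pi$ by a kernel method on the first half of the path and insert the result in the likelihood of the second half. Their estimator is asymptotically normal with rate $\sqrt T$, but it loses information with respect to the exact likelihood. They leave open the multidimensional case, discrete observations and multiple invariant distributions.

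Pavliotis and Zanoni study eigenfunction estimators [19], moment estimators for polynomial models [20] and a linearized likelihood [21]. The theory in [19], [21] assumes a unique invariant distribution. Sharrock, Kantas and Pavliotis study recursive estimators based on three observed particles [23], or on one observed particle and simulated auxiliary ones [24]. To our knowledge, no estimator that avoids the map $\theta\mapsto\pi$ has been proved efficient, even in the model of [8], and no efficiency theory is available at critical points.

We obtain the following results.

- An explicit estimator is asymptotically $\mathcal N(0,C_*)$ at every stationary regime with a confining drift, under the identifiability conditions of [8]. The matrix $C_*$ is consistently estimated (Theorem 1). This covers the three cases left open in [8].
- The convergence is locally uniform. Under a transversality condition which allows folds and symmetry-breaking points, no estimator does better (Theorem 2).
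- In the model of [8], $C_*$ is the inverse of the Fisher information of the exact likelihood (Corollary 2).

The estimator replaces $\pi$ by the occupation measure of the whole path, tests the residuals against many vector fields, and weights the resulting equations by their estimated covariance. These devices are classical: optimal weighting [13], a growing number of moment conditions [5], regularization of the covariance [4] and block variance estimation [3]. Choosing weights that account for a plugged-in equilibrium is also a known idea in the econometrics of finite dynamic games [22], [2]. What is specific here is a duality. The error caused by the occupation measure is governed by the adjoint of the operator that linearizes the stationary equation. As a result, the best weighting reaches the exact information bound, whether or not this operator is invertible.

Section 2 gives the assumptions and describes the set of stationary regimes. Section 3 contains the statistical results and Section 4 the examples. The main lemmas are stated in Section 5, and Section 6 contains concluding remarks. Section 7 is an appendix listing the classical results that we use. Proofs are in Sections 8, 9 and 10.

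## 2. Assumptions and preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\lesssim$ for an inequality up to a constant, and $\nu(\psi)=\int\psi\,d\nu$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, set
$$|\psi|_m=\sup_x\frac{|\psi(x)|}{\langle x\rangle^m},\qquad \|\nu\|_m=\int\langle x\rangle^m|\nu|(dx).$$
The set $\Theta$ is compact and convex, and the true value $\theta_0$ is an interior point.

- **[H1]** The $d\times d$ matrix $\sigma$ is bounded and Lipschitz, and $\Gamma=\sigma\sigma^\top$ is uniformly positive definite. The function $\varphi$ is $C^2$ in $(\theta,x,y)$. For some $q\ge1$, $\varphi$ and its derivatives of order at most two are bounded by $C\langle x\rangle^q\langle y\rangle^q$.

A *pair* is $z=(\theta,\mu)$, where $\theta\in\Theta$ and $\mu$ is a probability with $\|\mu\|_q<\infty$. We set $S_z=S_\theta(\cdot,\mu)$ and $\rho(z_1,z_2)=|\theta_1-\theta_2|+\|\mu_1-\mu_2\|_q$. The pair is *stationary* if $\mu$ is invariant for the ordinary diffusion with coefficients $(S_z,\sigma)$. Started from $\mu$, this diffusion solves (1), and we denote its law by $\mathbb P_z$.

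The true pair is $z_0=(\theta_0,\pi)$. We write $S_0$, $\varphi_0$, $\mathbb P$ for $S_{z_0}$, $\varphi_{\theta_0}$, $\mathbb P_{z_0}$. For $c_0,r_0>0$, consider the condition
$$x\cdot S(x)\le-c_0|x|\quad\text{for }|x|\ge r_0.\tag{2}$$

- **[H2]** The pair $z_0$ is stationary and $S_0$ satisfies (2) for some $c_0,r_0$.
- **[H3]** For some $c_0,r_0,\delta_0>0$, (2) holds for all $S_z$ with $\rho(z,z_0)\le\delta_0$.

Assumption [H3] is used only for optimality. The first proposition is a uniform version of estimates of Pardoux and Veretennikov [17], [18].

**Proposition 1.** *Assume [H1]. Let $\mathcal S$ be the class of locally Lipschitz fields satisfying (2) and $|S|_q\le C_0$, for fixed $c_0,r_0,C_0$. Let $L_S$ and $P_t$ be the generator and the semigroup of the diffusion with coefficients $(S,\sigma)$. The following statements hold with constants uniform over $\mathcal S$.*

*(i) There is a unique invariant law $\Pi_S$. It is equivalent to Lebesgue measure, has bounded moments of every order, and $\int\|P_t(x,\cdot)-\Pi_S\|_0\,\Pi_S(dx)\lesssim e^{-\gamma t}$ for some $\gamma>0$.*

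*(ii) Let $m\ge1$ and let $\psi$ be locally Lipschitz with $|\psi|_m<\infty$. Then $u^S_\psi=\int_0^\infty(P_t\psi-\Pi_S(\psi))\,dt$ is $C^2$, and*
$$L_Su^S_\psi=-\psi+\Pi_S(\psi),\qquad |u^S_\psi|_{m+1}+|\nabla u^S_\psi|_{m+q+1}\lesssim|\psi|_m.\tag{3}$$

*(iii) For such $\psi$ and for $S_1,S_2\in\mathcal S$,*
$$(\Pi_{S_1}-\Pi_{S_2})(\psi)=\Pi_{S_1}\big((S_1-S_2)\cdot\nabla u^{S_2}_\psi\big),\qquad\|\Pi_{S_1}-\Pi_{S_2}\|_m\lesssim|S_1-S_2|_q.\tag{4}$$

We write $u_\psi=u^{S_0}_\psi$ and $\Pi(z)=\Pi_{S_z}$. Let $\mathbb H=\mathbb L^2(\pi;\mathbb R^d)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We also use the equivalent norm $\|g\|_\Gamma^2=\pi(g^\top\Gamma g)$. Let $\mathcal M$ be the Banach space of signed measures $\nu\ll\pi$ with mass zero and $\|\nu\|_q<\infty$. Define
$$K\nu=\int\varphi_0(\cdot,y)\,\nu(dy),\qquad \Psi f(y)=\int f(x)\cdot\varphi_0(x,y)\,\pi(dx),\qquad Qf=\nabla u_{\Psi f},\tag{5}$$
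and, stars denoting adjoints,
$$R=Q^*,\qquad A=\mathrm{Id}-R,\qquad a(x)=\partial_\theta S_\theta(x,\pi)\big|_{\theta=\theta_0}.$$
The $d\times p$ matrix $a$ is the derivative of the drift with $\pi$ held fixed. We regard it as a map $\mathbb R^p\to\mathbb H$, so that $a^*f=\pi(a^\top f)$.

A perturbation $s$ of the drift moves the invariant law, and this in turn changes the interaction term. The next result shows that the change is $Rs$ to first order.

**Proposition 2.** *Assume [H1]-[H2]. The operators $K:\mathcal M\to\mathbb H$ and $Q:\mathbb H\to\mathbb H$ are compact. There is a bounded operator $J:\mathbb H\to\mathcal M$ such that $(Js)(\psi)=(s,\nabla u_\psi)$ for all locally Lipschitz $\psi$ with $|\psi|_q<\infty$, and $KJ=R$. If [H3] holds and $z_1,z_2$ are within distance $\delta\le\delta_0$ of $z_0$, then*
$$|S_{z_1}-S_{z_2}-a(\theta_1-\theta_2)-K(\mu_1-\mu_2)|_q\lesssim\delta\,\rho(z_1,z_2),\tag{6}$$
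$$\|\Pi(z_1)-\Pi(z_2)-J(S_{z_1}-S_{z_2})\|_q\lesssim\delta\,\rho(z_1,z_2).\tag{7}$$

Along stationary pairs, first-order variations $h$ of the parameter and $s$ of the drift therefore belong to
$$\mathcal T=\{(h,s)\in\mathbb R^p\times\mathbb H:\ As=ah\}.$$
We call $z_0$ *critical* when $A$ is not invertible.

A closed group $\mathcal G$ of orthogonal matrices is a *symmetry group* if each $o\in\mathcal G$ preserves $\pi$ and satisfies
$$\varphi_\theta(ox,oy)=o\,\varphi_\theta(x,y),\qquad\Gamma(ox)=o\,\Gamma(x)\,o^\top\quad\text{for all }\theta,x,y.$$
The trivial group is always one. Let $\mathbb H_{\mathcal G}$ be the space of invariant fields, that is, those with $f(ox)=of(x)$ for all $o\in\mathcal G$. The unitary maps $f\mapsto o^\top f(o\,\cdot)$ commute with $Q$ by (5), hence with $A$. They also preserve $\|\cdot\|_\Gamma$ and fix the columns of $a$.

- **[H4]** (Transversality.) For some symmetry group $\mathcal G$, the only $f\in\mathbb H_{\mathcal G}$ with $A^*f=0$ and $a^*f=0$ is $f=0$.

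This holds at every non-critical pair. It also holds at critical pairs where the degeneracy is removed by moving $\theta$ or by imposing a symmetry.

**Proposition 3.** *Assume [H1]-[H4], and let $(h,s)\in\mathcal T$ with $s\in\mathbb H_{\mathcal G}$. For small $t$, there are stationary pairs $z_t=(\theta_t,\pi_t)$, with $\pi_t$ invariant under $\mathcal G$, such that*
$$\theta_t=\theta_0+th+o(t),\qquad\|\pi_t-\pi-tJs\|_q=o(t),\qquad\|S_{z_t}-S_0-ts\|=o(t).$$
*If $A$ is invertible on $\mathbb H_{\mathcal G}$, one can take $\theta_t=\theta_0+th$.*

## 3. Estimation results

Our identifiability assumptions are conditions [S4]-[S5] of [8].

- **[S1]** If $\theta\in\Theta$ and $S_\theta(\cdot,\pi)=S_0$, then $\theta=\theta_0$.
- **[S2]** The matrix $\mathcal I=\pi(a^\top a)$ is invertible.

### 3.1. The information bound

For $v\in\mathbb R^p$, set $\mathcal A_v=\{A^*f:\ f\in\mathbb H,\ a^*f=v\}$.

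**Proposition 4.** *Assume [H1]-[H2] and [S2].*

*(i) There is a $d\times p$ matrix field $g_*$ such that $g_*v$ is the unique element of $\mathcal A_v$ of minimal norm $\|\cdot\|_\Gamma$. With $C_*=\pi(g_*^\top\Gamma g_*)$,*
$$\|g\|_\Gamma^2=v^\top C_*v+\|g-g_*v\|_\Gamma^2\quad\text{for all }g\in\mathcal A_v.\tag{8}$$
*In particular, $\ker C_*=a^*(\ker A^*)$.*

*(ii) For all $v$, $(C_*v,\Gamma g_*v)\in\mathcal T$. Moreover,*
$$h=\pi(g_*^\top s)\quad\text{for all }(h,s)\in\mathcal T,\tag{9}$$
$$v^\top C_*v=\max\{(v\cdot h)^2:\ (h,s)\in\mathcal T,\ \pi(s^\top\Gamma^{-1}s)\le1\}.\tag{10}$$

*(iii) For any symmetry group $\mathcal G$, $\Gamma g_*v\in\mathbb H_{\mathcal G}$. If $A$ is invertible on $\mathbb H_{\mathcal G}$ and $\dot S=A^{-1}a$, then $C_*^{-1}=\pi(\dot S^\top\Gamma^{-1}\dot S)$.*

At a non-critical pair, $\dot S$ is the total derivative of the drift (Proposition 3), so $C_*$ is the inverse Fisher information. At a critical pair, $C_*$ is still defined but may be singular.

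### 3.2. The estimator

For observations with step $\Delta=\Delta_T>0$, where $T/\Delta$ is an integer, set $\bar X_t=X_{\Delta\lfloor t/\Delta\rfloor}$. The time integrals below are then finite sums. For continuous observations, set $\Delta=0$ and $\bar X=X$.

Fix bounded Lipschitz fields $(e_k)_{k\ge1}$ such that $\sum_k(\|e_k\|_\infty^2+\mathrm{Lip}(e_k)^2)<\infty$, and whose span is dense in $\mathbb L^2(\mu;\mathbb R^d)$ for every probability $\mu$. For instance, enumerate the products of a basis vector with $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, $\omega\in\mathbb Q^d$, and divide the $k$-th one by $k(1+|\omega|)$. Let $\mathbf e(x)$ be the $N\times d$ matrix with rows $e_1(x)^\top,\dots,e_N(x)^\top$.

*First step.* Set
$$\hat\mu=\frac1T\int_0^T\delta_{\bar X_t}\,dt,\qquad G(\theta)=\frac1T\int_0^T\mathbf e(\bar X_t)\big(dX_t-S_\theta(\bar X_t,\hat\mu)\,dt\big),\tag{11}$$
and let $\tilde\theta$ be a measurable minimizer of $|G|$ on $\Theta$.

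*Second step.* Set
$$\hat D=-\partial_\theta G(\tilde\theta),\qquad\hat\psi(y)=\int\mathbf e(x)\varphi_{\tilde\theta}(x,y)\,\hat\mu(dx).\tag{12}$$
Split $[0,T]$ into deterministic intervals $I_j$, with lengths between $\sqrt T$ and $3\sqrt T$, whose endpoints are observation times. Define
$$\hat\xi_j=\int_{I_j}\mathbf e(\bar X_t)\big(dX_t-S_{\tilde\theta}(\bar X_t,\hat\mu)\,dt\big)-\int_{I_j}\big(\hat\psi(\bar X_t)-\hat\mu(\hat\psi)\big)dt,\qquad\hat\Sigma=\frac1T\sum_j\hat\xi_j\hat\xi_j^\top.\tag{13}$$
The second integral accounts for the replacement of $\pi$ by $\hat\mu$. With $\hat\Sigma_\lambda=\hat\Sigma+\lambda\,\mathrm{Id}$, set
$$\hat C_T=(\hat D^\top\hat\Sigma_\lambda^{-1}\hat D)^{-1},\qquad\hat\theta_T=\tilde\theta+\hat C_T\hat D^\top\hat\Sigma_\lambda^{-1}G(\tilde\theta).\tag{14}$$
If $\hat D$ has rank less than $p$, we put $\hat C_T=0$. The construction does not use $\sigma$. When $\varphi$ is affine in $\theta$, the first step is a linear least squares problem on $\Theta$.

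The constants $N=N_T$ and $\lambda=\lambda_T$ are deterministic and satisfy
$$N\to\infty,\qquad\lambda\to0,\qquad\lambda\ge\max(T^{-1/6},T\Delta^2).\tag{15}$$
Such a choice exists whenever $T\Delta^2\to0$. It does not depend on the model, and there is no upper restriction on $N$.

**Theorem 1.** *Assume [H1]-[H2], [S1]-[S2] and (15). Under $\mathbb P$, as $T\to\infty$,*
$$\sqrt T(\hat\theta_T-\theta_0)=Z_T+o_P(1),\qquad Z_T=\frac1{\sqrt T}\int_0^T(g_*^\top\sigma)(X_t)\,dB_t.\tag{16}$$
*Hence $\sqrt T(\hat\theta_T-\theta_0)\to_{\mathcal L}\mathcal N_p(0,C_*)$. Moreover, $\hat C_T\to C_*$ in probability.*

Stationarity can be relaxed by comparison with the diffusion with drift $S_0$, an idea developed in [21].

**Corollary 1.** *Under the same assumptions, let $X$ solve (1) with parameter $\theta_0$ and an initial law having a density. Suppose that*
$$\int_0^\infty\mathbb E|S_{\theta_0}(X_t,\mu_t)-S_0(X_t)|^2dt<\infty.$$
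*Then $\sqrt T(\hat\theta_T-\theta_0)\to_{\mathcal L}\mathcal N_p(0,C_*)$ and $\hat C_T\to C_*$ in probability.*

### 3.3. Optimality

Let $\mathcal Z_T(M)$ be the set of all stationary pairs $z=(\theta,\mu)$ with $\rho(z,z_0)\le M/\sqrt T$, and let $Z\sim\mathcal N_p(0,C_*)$.

**Theorem 2.** *Assume [H1]-[H3], [S1]-[S2] and (15).*

*(i) For every $M$ and every bounded continuous function $\ell$,*
$$\sup_{z\in\mathcal Z_T(M)}\big|\mathbb E_z\,\ell\big(\sqrt T(\hat\theta_T-\theta)\big)-\mathbb E\,\ell(Z)\big|\longrightarrow0.$$

*(ii) Assume also [H4]. Let $\ell\ge0$ be continuous and even, with convex sublevel sets. Any estimators $\theta^\sharp_T$ based on the continuous path $(X_t,t\le T)$ satisfy*
$$\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{z\in\mathcal Z_T(M)}\mathbb E_z\,\ell\big(\sqrt T(\theta_T^\sharp-\theta)\big)\ge\mathbb E\,\ell(Z).$$

Thus $\hat\theta_T$ is locally asymptotically minimax for all bounded losses of this type.

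We now return to the model of [8]. There, $d=1$, $\sigma$ is constant, $\theta=(\alpha,\beta)$ and $\varphi_\theta(x,y)=-b(\alpha,x)-\Phi(\beta,x-y)$. The functions $b$ and $\Phi$ are smooth, their derivatives have polynomial growth uniformly in $\theta$, and $\Phi(\beta,\cdot)$ is odd and nondecreasing. One of the following holds:

- (a) $\inf_x\partial_xb(\alpha,x)>0$ for all $\alpha$;
- (b) $b\equiv0$ and $\inf_x\partial_x\Phi(\beta,x)>0$ for all $\beta$.

In case (a), there is a unique invariant law $\pi_\theta$ with finite moments. In case (b), there is a unique centered one, and it is symmetric (see [8], Section 2).

**Corollary 2.** *In this model, [H1]-[H4] hold at $(\theta_0,\pi_{\theta_0})$. Under [S1]-[S2] and (15),*
$$\sqrt T(\hat\theta_T-\theta_0)\to_{\mathcal L}\mathcal N_p\big(0,\sigma^2I(\theta_0)^{-1}\big),\qquad I(\theta_0)=\pi(\dot S^\top\dot S),\quad\dot S=\partial_\theta\big[S_\theta(\cdot,\pi_\theta)\big]_{\theta=\theta_0}.$$
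*This is the limit law of the exact maximum likelihood estimator based on the whole path ([8], Proposition 4).*

The gain over [8] can be written exactly. Let $C_{\rm MCE}$ be the asymptotic covariance of the contrast estimator of [8], normalized by the total observation time. In our notation, Proposition 7 of [8] reads
$$v^\top C_{\rm MCE}\,v=2\sigma^2(\|f\|^2+\|Qf\|^2),\qquad f=a\mathcal I^{-1}v.$$
The parallelogram identity and (8) give
$$v^\top(C_{\rm MCE}-C_*)v=\sigma^2\|f+Qf\|^2+\sigma^2\|A^*f-g_*v\|^2.\tag{17}$$
The first term is the cost of splitting the sample. The second is the cost of using the test field $f$ of the approximate likelihood.

## 4. Examples

**Example 1.** Consider the double-well model of [6] with a known external field $c\in\mathbb R$. Here $d=1$, $\sigma$ is constant, $\theta=(\alpha,\beta)$ with $\alpha>0$, and
$$\varphi_\theta(x,y)=-\alpha b(x)-\beta(x-y),\qquad b(x)=x^3-x-c.$$
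Let $\pi$ be any invariant law, with mean $m_1$ and central moments $m_2,m_3$. With $\kappa=2/\sigma^2$ and $V'=b$, its density is proportional to $\exp[-\kappa(\alpha V(x)+\beta(x-m_1)^2/2)]$. We have $a=-(b,\ x-m_1)$ and $S_\theta(\cdot,\pi)=a\theta$, so [H1]-[H3] and [S1]-[S2] hold. Since $\pi(S_0)=0$, we also have $\pi(a)=0$.

*The bound.* Let $k=u_\psi'$ for $\psi(x)=x$. Then $Qf=\beta\pi(f)k$, and $Rs$ is the constant $\beta(s,k)$. Integration by parts gives $(P',k)=\kappa\,\mathrm{Cov}_\pi(P(X),X)$ for every polynomial $P$. Set
$$r=\beta(1,k)=\kappa\beta m_2,\qquad\omega=\beta a^*k=-\kappa\beta\big(\mathrm{Cov}_\pi(V(X),X),\ m_3/2\big)^\top.$$
The pair is critical if and only if $r=1$. The space $\mathcal T$ consists of the $(h,ah+t)$, where $t$ is a constant with $(1-r)t=\omega\cdot h$. Since $\|ah+t\|^2=h^\top\mathcal Ih+t^2$, (10) yields
$$C_*=\sigma^2\left(\mathcal I^{-1}-\frac{\mathcal I^{-1}\omega\omega^\top\mathcal I^{-1}}{(1-r)^2+\omega^\top\mathcal I^{-1}\omega}\right),\tag{18}$$
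the fraction being read as $0$ if $\omega=0$. In comparison, $Qa=0$, so the covariance formula of [8] gives $2\sigma^2\mathcal I^{-1}$.

*Assumption [H4] always holds.* If $\beta=0$, then $A=\mathrm{Id}$. Otherwise $\ker A^*\subset\mathbb Rk$. If $m_3\ne0$, then $a^*k\ne0$ and [H4] holds with the trivial group.

Suppose that $m_3=0$, and let $Y=X-m_1$. The odd part of $y\mapsto V(m_1+y)$ is $P(y)=b(m_1)y+m_1y^3$, and $\mathbb EP(Y)=0$. The density of $Y$ has the form $p_0e^{-\kappa\alpha P}$ with $p_0$ even and positive. Thus
$$0=\mathbb EP(Y)=-\int P\sinh(\kappa\alpha P)\,p_0\,dy,$$
which forces $P\equiv0$. Hence $m_1=c=0$ and $\pi$ is symmetric. Then $\{\pm1\}$ is a symmetry group and $Q$ vanishes on odd fields, so [H4] holds.

The estimator is therefore optimal for every $\sigma$, every $c$ and every invariant law, including at the critical temperature.

*Folds occur.* Let $0<\beta<\alpha$, and let $m_1(\tau)$ be the mean of the density proportional to $\exp[-\kappa(\alpha x^4/4-(\alpha-\beta)x^2/2-\tau x)]$. This density is invariant when $c=(\tau-\beta m_1(\tau))/\alpha$, and then $r=\beta m_1'(\tau)$. By Laplace's method, $\beta m_1'(0)>1$ for small $\sigma$, while $m_1(\tau)=O(\tau^{1/3})$ as $\tau\to\infty$. So $r=1$ for some $\tau>0$.

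At this point $m_1>0$, hence $m_3\neq0$ by the argument above, and $\omega\ne0$. By (18), $C_*\omega=0$, so that
$$\omega\cdot(\hat\theta_T-\theta_0)=o_P(T^{-1/2}).$$
By Theorem 2 (i), this faster convergence is locally uniform over stationary pairs.

**Example 2.** In any dimension, let $\varphi_\theta(x,y)=-|x|^2x+\chi_\theta(x,y)$ satisfy [H1], with $|\chi_\theta(x,y)|\lesssim\langle x\rangle^2\langle y\rangle^q$. Then $x\cdot S_z(x)\le-|x|^4+C\|\mu\|_q\langle x\rangle^3$, so [H2]-[H3] hold at every stationary pair. The interaction need not be small, symmetric or of gradient type. Under [S1]-[S2], Theorem 1 applies at every stationary pair, and the estimator is optimal at least at all the non-critical ones.

## 5. Main lemmas

In this section, the assumptions of Theorem 1 are in force and $T$ is large. **All constants are independent of $N$.** Set $\nu=\hat\mu-\pi$.

**Lemma 1.** *Let $H$ be a Borel function with values in a Euclidean space, such that $|H(x,y)|\le\langle x\rangle^m\langle y\rangle^m$. With constants independent of the dimension of that space:*

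*(i) $\mathbb E\int\big|\int H(x,y)\,\nu(dy)\big|^2\hat\mu(dx)\lesssim T^{-1}$.*

*(ii) $\mathbb E|(\nu\otimes\nu)(H)|^2\lesssim T^{-2}$.*

*(iii) Let $U$ be a vector-valued $C^2$ function with $|U|_m+|\nabla U|_m+|\nabla^2U|_m\le1$, and let $M$ be a Borel matrix field with operator norm at most $1$. If the interval $I$ has length $|I|\ge1$ and its endpoints are observation times, then*
$$\mathbb E\Big|\int_IM(\bar X_t)\big(U(X_t)-U(\bar X_t)\big)dt\Big|^2\lesssim\Delta^2|I|^2.$$

Since $\hat\mu\otimes\hat\mu-\pi\otimes\pi=\hat\mu\otimes\nu+\nu\otimes\pi$, part (i) implies that $(\hat\mu\otimes\hat\mu-\pi\otimes\pi)(H)=O_P(T^{-1/2})$.

Let $F$ be the $N\times d$ matrix field with rows $(A^*e_k)^\top$, and set
$$\Sigma=\pi(F\Gamma F^\top),\qquad D=\pi(\mathbf e\,a),\qquad Y_T=\frac1{\sqrt T}\int_0^T(F\sigma)(X_t)\,dB_t.$$
By (3) and the summability of $\|e_k\|_\infty^2$, we have $|F|_{2q+1}\lesssim1$. Hence $|\Sigma|$, $|D|$ and $\mathbb E|Y_T|^2$ are bounded. The matrix $D^\top D$ increases with $N$. Its limit is positive definite, by [S2] and the density of the span of the $e_k$. So $(D^\top D)^{-1}$ is bounded for large $T$.

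**Lemma 2.** *We have $\tilde\theta-\theta_0=O_P(T^{-1/2})$, and*
$$|\hat D-D|=O_P(T^{-1/2}),\qquad|\hat\Sigma-\Sigma|=O_P(T^{-1/4}),\tag{19}$$
$$\sqrt T\big(G(\tilde\theta)+\hat D(\tilde\theta-\theta_0)\big)=Y_T+O_P(\sqrt\lambda).\tag{20}$$

**Lemma 3.** *Fix $v\in\mathbb R^p$. Set $\Sigma_\lambda=\Sigma+\lambda\,\mathrm{Id}$, $C_\lambda=(D^\top\Sigma_\lambda^{-1}D)^{-1}$, and*
$$w=\Sigma_\lambda^{-1}DC_\lambda v,\qquad\hat w=\hat\Sigma_\lambda^{-1}\hat D\hat C_Tv.$$

*(i) $C_\lambda\to C_*$, $\|F^\top w-g_*v\|_\Gamma\to0$ and $\lambda|w|^2\to0$.*

*(ii) $|\hat w-w|=o_P(1)$.*

## 6. Concluding remarks

The dependence of the invariant law on $\theta$ carries information, and an approximate likelihood does not use all of it. Theorems 1 and 2 show that this information can be recovered from the fluctuations of the observed path, without solving the stationary equation and without knowing which phase is observed.

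Several questions are not settled here. In the directions of $\ker C_*$, we prove that the error is $o_P(T^{-1/2})$, but we do not determine its exact order. When [H4] fails, Theorem 1 and Theorem 2 (i) still hold, but we claim no lower bound, since some elements of $\mathcal T$ may not be tangent to stationary pairs. Finally, we do not treat a fixed sampling step or a degenerate noise.

## 7. Appendix

Besides Girsanov's theorem and Le Cam's third lemma, we use the following results.

**(A) Harris' theorem** [12]. Let a Markov kernel $P$ and a function $\mathcal V\ge1$ satisfy $P\mathcal V\le\gamma_0\mathcal V+C_1$, with $\gamma_0<1$. Suppose that $P(x,\cdot)\ge\alpha_0\nu_0$ on $\{\mathcal V\le C_2\}$, where $\nu_0$ is a probability, $\alpha_0>0$ and $C_2>2C_1/(1-\gamma_0)$. Then $P$ has a unique invariant law $\Pi$, $\Pi(\mathcal V)\le C_1/(1-\gamma_0)$, and $|P^n\psi-\Pi(\psi)|\le Ce^{-\gamma n}\mathcal V$ whenever $|\psi|\le\mathcal V$. The constants $C,\gamma>0$ depend only on $\gamma_0,\alpha_0,C_1,C_2$.

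**(B) Local estimates.** On a ball, let $L=\frac12\mathrm{tr}(\Gamma\nabla^2)+S\cdot\nabla$, with $\Gamma$ as in [H1] and $S$ Lipschitz. The constants below depend only on $d$, the radius, the bounds on $\sigma$ in [H1] and $\sup|S|$.

- The diffusion killed at the boundary has a transition density. At time $1$, it is bounded below by a positive constant on the concentric ball of half the radius [1].
- For Lipschitz $\psi$ and continuous boundary data, the Dirichlet problem for $Lu=\psi$ has a solution which is $C^2$ inside and continuous up to the boundary ([10], Theorem 6.13).
- At the center, $|\nabla u|\le C(\sup|u|+\sup|Lu|)$ ([10], Theorem 9.11 and the Sobolev embedding).

**(C) Martingale central limit theorem.** If $X$ is stationary and ergodic with marginal $\pi$, and $M$ is a matrix field in $\mathbb L^2(\pi)$, then $T^{-1/2}\int_0^TM(X_t)dB_t\to_{\mathcal L}\mathcal N(0,\pi(MM^\top))$.

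**(D) Local asymptotic minimax theorem** (a special case of [25], Theorem 3.11.5). Let $C$ be a covariance matrix, and let $v$ run over its range. Suppose that, under $P_{T,0}$,
$$\log\frac{dP_{T,v}}{dP_{T,0}}=v\cdot Z_T-\tfrac12v^\top Cv+o_P(1),\qquad Z_T\to_{\mathcal L}Z\sim\mathcal N(0,C),$$
and that $\sqrt T(\theta_{T,v}-\theta_{T,0})\to Cv$. Then, for $\ell$ as in Theorem 2 (ii) and any estimators $\theta^\sharp_T$,
$$\sup_{E\text{ finite}}\liminf_{T}\max_{v\in E}\mathbb E_{T,v}\,\ell\big(\sqrt T(\theta_T^\sharp-\theta_{T,v})\big)\ge\mathbb E\,\ell(Z).$$

## 8. Proofs of Section 2

**Proof of Proposition 1.** (i) Let $\mathcal V=e^{\varepsilon\langle x\rangle}$. We have
$$L_S\mathcal V\le\varepsilon\mathcal V\Big(\frac{x\cdot S(x)+C}{\langle x\rangle}+C\varepsilon\Big).$$
By (2), for small $\varepsilon$ this gives $L_S\mathcal V\le-c\mathcal V+C$ with $c>0$, uniformly over $\mathcal S$. So the diffusion does not explode, and $P_1$ satisfies the drift condition of (A). By (B), the minorization holds on every ball, and $P_1(x,\cdot)$ is equivalent to Lebesgue measure. Applying (A), together with $P_t\mathcal V\lesssim\mathcal V$ for non-integer times, we get
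$$|P_t\psi-\Pi_S(\psi)|\lesssim e^{-\gamma t}\mathcal V\quad\text{for }|\psi|\le\mathcal V,\qquad\Pi_S(\mathcal V)\lesssim1.$$
This proves (i).

(ii) Let $|\psi|_m\le1$, $\psi_c=\psi-\Pi_S(\psi)$ and $u=u_\psi^S$. By (2), $L_S\langle x\rangle^m\le C$. Therefore
$$|P_t\psi_c(x)|\lesssim\min\big(\langle x\rangle^m+t,\ e^{\varepsilon\langle x\rangle-\gamma t}\big).$$
Splitting the time integral at $t=\varepsilon\langle x\rangle/\gamma$ gives $|u|_{m+1}\lesssim1$. The integral converges locally uniformly, so $u$ is continuous.

By the Markov property, $u(X_t)+\int_0^t\psi_c(X_s)ds$ is a martingale. Stopping it at the exit time of a ball identifies $u$ with the solution of the Dirichlet problem in (B). Thus $u$ is $C^2$ and $L_Su=-\psi_c$.

Fix $x$ and put $\epsilon=\langle x\rangle^{-q}$. On the unit ball, $y\mapsto u(x+\epsilon y)$ solves an equation with diffusion matrix $\Gamma(x+\epsilon y)$, drift $\epsilon S(x+\epsilon y)$ and right-hand side $-\epsilon^2\psi_c(x+\epsilon y)$. This drift is bounded uniformly in $x$. So (B) gives $\epsilon|\nabla u(x)|\lesssim\langle x\rangle^{m+1}$, which completes (3).

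(iii) For $u=u_\psi^{S_2}$, we have $L_{S_1}u=-\psi+\Pi_{S_2}(\psi)+(S_1-S_2)\cdot\nabla u$. The functions $u$, $\nabla u$ and $L_{S_1}u$ have polynomial growth. Itô's formula for the stationary diffusion with drift $S_1$ therefore gives $\Pi_{S_1}(L_{S_1}u)=0$, which is the identity in (4). The bound follows from (3) and (i), because $\|\cdot\|_m$ is the supremum of the integrals of locally Lipschitz $\psi$ with $|\psi|_m\le1$. $\square$

**Proof of Proposition 2.** By [H1], $|K\nu|_q+|\nabla K\nu|_q\lesssim\|\nu\|_q$. The Arzelà-Ascoli theorem and dominated convergence show that $K$ is compact.

Next, $|\Psi f|_q\lesssim\|f\|$, so $|Qf(x)|\lesssim\langle x\rangle^{2q+1}\|f\|$ by (3). For an orthonormal basis $(f_i)$ of $\mathbb H$, it follows that $\sum_i|Qf_i(x)|^2\lesssim\langle x\rangle^{4q+2}$. This is $\pi$-integrable, so $Q$ is Hilbert-Schmidt.

Let $S_0,S_1,S_2$ belong to one class $\mathcal S$. Apply (4) to $(S_1,S_0)$ and to $(S_2,S_0)$, and subtract:
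$$(\Pi_{S_1}-\Pi_{S_2})(\psi)-(S_1-S_2,\nabla u_\psi)=(\Pi_{S_1}-\pi)\big((S_1-S_2)\cdot\nabla u_\psi\big)+(\Pi_{S_1}-\Pi_{S_2})\big((S_2-S_0)\cdot\nabla u_\psi\big).$$
By (3), and by (4) with $m=3q+1$, the right-hand side is bounded by
$$C\,|\psi|_q\,|S_1-S_2|_q\big(|S_1-S_0|_q+|S_2-S_0|_q\big).\tag{21}$$

Take $S_2=S_0$ and $S_1=S_0+ts$, with $s$ smooth and compactly supported. By (21), $(\Pi_{S_0+ts}-\pi)/t$ is Cauchy in $\mathcal M$ as $t\to0$. Its limit $Js$ satisfies $(Js)(\psi)=(s,\nabla u_\psi)$. By (3), $\|Js\|_q\lesssim\|s\|$, so $J$ extends to $\mathbb H$. Moreover $(f,KJs)=(Js)(\Psi f)=(s,Qf)$, that is, $KJ=R$.

Estimate (6) follows from Taylor's formula in $\theta$, the linearity of $S_\theta(x,\mu)$ in $\mu$, and [H1]. Under [H3], the fields $S_z$ with $\rho(z,z_0)\le\delta_0$ lie in one class $\mathcal S$, and $|S_{z_1}-S_{z_2}|_q\lesssim\rho(z_1,z_2)$. So (7) follows from (21). $\square$

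**Proof of Proposition 3.** We use an iteration of Lyusternik-Graves type [11], modified so that the iterates remain probability measures. All fields, functions and measures in this proof are $\mathcal G$-invariant. The maps $K$, $J$ and $\Pi$ preserve this property.

*Linear correction.* The map $(\eta,s)\mapsto As-a\eta$, from $\mathbb R^p\times\mathbb H_{\mathcal G}$ to $\mathbb H_{\mathcal G}$, has closed range because $R$ is compact. By [H4] it is onto, so it has a bounded linear right inverse. If $A$ is invertible on $\mathbb H_{\mathcal G}$, we choose the right inverse with $\eta=0$. Applying it to $K\zeta$, for $\zeta\in\mathcal M$, we obtain $(\eta_\zeta,s_\zeta)$ such that
$$a\eta_\zeta+K\zeta+Rs_\zeta=s_\zeta.\tag{22}$$

The map $\zeta\mapsto Js_\zeta$ is compact. By truncation, the measures $g\pi$ with $g$ bounded and $\pi(g)=0$ are dense in the invariant part of $\mathcal M$. Fix $\varepsilon>0$. Using a finite $\varepsilon$-net and homogeneity, we find for each $\zeta$ such a function $g_\zeta$ with
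$$\|g_\zeta\pi-Js_\zeta\|_q\le\varepsilon\|\zeta\|_q,\qquad\|g_\zeta\|_\infty\le C_\varepsilon\|\zeta\|_q.$$

*Iteration.* Let $z=(\theta,\mu)$ satisfy $\mu\ll\pi$ and $\rho(z,z_0)\le\delta$. Its defect $\zeta=\Pi(z)-\mu$ satisfies $\|\zeta\|_q\lesssim\rho(z,z_0)$. Define
$$\theta^+=\theta+\eta_\zeta,\qquad\mu^+=\big(1+g_\zeta-\Pi(z)(g_\zeta)\big)\,\Pi(z).$$
For small $\delta$, $z^+=(\theta^+,\mu^+)$ is a pair and, after enlarging $C_\varepsilon$, $\rho(z^+,z)\le C_\varepsilon\|\zeta\|_q$. Since $\|\Pi(z)-\pi\|_q\lesssim\delta$,
$$\mu^+=\Pi(z)+Js_\zeta+\zeta'=\mu+\zeta+Js_\zeta+\zeta',\qquad\|\zeta'\|_q\le(\varepsilon+C_\varepsilon\delta)\|\zeta\|_q.$$
By (6), (7) and (22), $\Pi(z^+)-\Pi(z)$ equals $Js_\zeta+JK\zeta'$ up to an error of norm at most $C_\varepsilon\delta\|\zeta\|_q$. Hence
$$\|\Pi(z^+)-\mu^+\|_q\le(C\varepsilon+C_\varepsilon\delta)\|\zeta\|_q,$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$, and then $\delta$, so that this factor is at most $1/2$.

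If $z$ is close enough to $z_0$, the successive defects decrease geometrically and the iterates stay within distance $\delta$ of $z_0$. They converge to a pair with zero defect, that is, to a stationary pair. Its distance from $z$ is $O(\|\zeta\|_q)$.

*Starting point.* Choose bounded functions $g_t$ with $\pi(g_t)=0$, $|t|\,\|g_t\|_\infty\le1$ and $g_t\pi\to Js$ in $\mathcal M$ as $t\to0$. Start from $z=(\theta_0+th,(1+tg_t)\pi)$. By (6)-(7), its defect is $tJ(ah+Rs-s)+o(t)=o(t)$. The limit $z_t$ of the iteration thus has the first two required properties. The third one follows from (6) and $ah+KJs=s$. $\square$

## 9. Proofs of Section 3

**Proof of Proposition 4.** (i) As a compact perturbation of the identity, $A^*$ maps closed subspaces onto closed subspaces. So $\mathcal A_0=A^*(\ker a^*)$ is closed, and $\mathcal A_v=A^*a\mathcal I^{-1}v+\mathcal A_0$. The element of minimal norm is the projection of $A^*a\mathcal I^{-1}v$ on the orthogonal complement of $\mathcal A_0$, for the scalar product of $\|\cdot\|_\Gamma$. It is linear in $v$, and (8) is Pythagoras' theorem. Finally, $C_*v=0$ if and only if $0\in\mathcal A_v$.

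(ii) Write $g_*v=A^*f$ with $a^*f=v$. For $(h,s)\in\mathcal T$,
$$(g_*v,s)=(f,As)=(f,ah)=v\cdot h,$$
which is (9). By (i), $\Gamma g_*v$ is orthogonal in $\mathbb H$ to $A^*(\ker a^*)$. Hence $A\Gamma g_*v\in(\ker a^*)^\perp$, that is, $A\Gamma g_*v=ah$ for some $h$. By (9), $h=C_*v$.

By (9) and the Cauchy-Schwarz inequality, the maximum in (10) is at most $v^\top C_*v$. This value is attained at a multiple of $(C_*v,\Gamma g_*v)$.

(iii) The group preserves $\mathcal A_v$ and $\|\cdot\|_\Gamma$. By uniqueness, $g_*v$ is invariant, and so is $\Gamma g_*v$. If $A$ is invertible on $\mathbb H_{\mathcal G}$, then (ii) gives $\Gamma g_*=\dot SC_*$ and $\pi(g_*^\top\dot S)=\mathrm{Id}$. Hence $C_*\,\pi(\dot S^\top\Gamma^{-1}\dot S)=\mathrm{Id}$. $\square$

**Proof of Theorem 1.** By (19), $\hat D$ has rank $p$ with probability tending to one. On this event, $\hat D^\top\hat w=v$, and (14) and (20) give
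$$\sqrt T\,v\cdot(\hat\theta_T-\theta_0)=\sqrt T\,\hat w\cdot\big(\hat D(\tilde\theta-\theta_0)+G(\tilde\theta)\big)=\hat w\cdot Y_T+|\hat w|\,O_P(\sqrt\lambda).$$
By Lemma 3, $\sqrt\lambda|\hat w|=o_P(1)$ and $(\hat w-w)\cdot Y_T=o_P(1)$. Since $w$ is deterministic, Itô's isometry gives
$$\mathbb E|w\cdot Y_T-v\cdot Z_T|^2=\|F^\top w-g_*v\|_\Gamma^2\to0.$$
This proves (16), and the limit law follows from (C).

Next, by (19) and (15),
$$v^\top\hat C_Tv=\hat w^\top\hat\Sigma_\lambda\hat w=|\Sigma_\lambda^{1/2}\hat w|^2+O_P(T^{-1/4}\lambda^{-1})=|\Sigma_\lambda^{1/2}\hat w|^2+o_P(1).$$
The operator norm of $\Sigma_\lambda$ is bounded, $|\hat w-w|=o_P(1)$, and $|\Sigma_\lambda^{1/2}w|^2=v^\top C_\lambda v\to v^\top C_*v$. As $v$ is arbitrary, $\hat C_T\to C_*$ in probability. $\square$

**Proof of Corollary 1.** Let $\mathbb P^1$ be the law of $X$ on $C([0,\infty);\mathbb R^d)$. Let $\mathbb P^2$ be the law of the diffusion with drift $S_0$ and the same initial law. By Proposition 1 (i), $\mathbb P^2\ll\mathbb P$. By Girsanov's theorem, the relative entropy of $\mathbb P^1$ with respect to $\mathbb P^2$ on $[0,T]$ is at most
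$$\tfrac12\int_0^\infty\mathbb E\big|\sigma^{-1}(X_t)\big(S_{\theta_0}(X_t,\mu_t)-S_0(X_t)\big)\big|^2dt<\infty.$$
The densities are thus uniformly integrable, and $\mathbb P^1\ll\mathbb P^2\ll\mathbb P$ on the whole path space. So convergence in probability under $\mathbb P$ carries over to $\mathbb P^1$.

It remains to treat $Z_T$, which we regard as a functional of the path through $\sigma dB=dX-S_0dt$. Under $\mathbb P$, it depends only on $(X_t,t\ge\sqrt T)$ up to $o_P(1)$. By Proposition 1 (i), it is asymptotically independent of any bounded function of $(X_t,t\le t_0)$, for fixed $t_0$. Such functions approximate $d\mathbb P^1/d\mathbb P$ in $\mathbb L^1(\mathbb P)$. Hence $Z_T$ has the same limit law under $\mathbb P^1$. $\square$

**Proof of Theorem 2.** Let $z_T=(\theta_T,\pi_T)\in\mathcal Z_T(M)$ be such that $s_T=\sqrt T(S_{z_T}-S_0)$ converges in $\mathbb H$ to some $s$. Both diffusions are non-explosive, so Girsanov's theorem gives, under $\mathbb P$,
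$$\log\frac{d\mathbb P_{z_T}}{d\mathbb P}\Big|_{[0,T]}=\log\frac{d\pi_T}{d\pi}(X_0)+\frac1{\sqrt T}\int_0^T(s_T^\top\Gamma^{-1}\sigma)(X_t)\,dB_t-\frac1{2T}\int_0^T(s_T^\top\Gamma^{-1}s_T)(X_t)\,dt.$$
The first term is $o_P(1)$ because $\|\pi_T-\pi\|_0\to0$. By stationarity, replacing $s_T$ by $s$ in the other two terms produces an error tending to $0$ in $\mathbb L^1$. By the ergodic theorem, the log-likelihood ratio equals
$$\frac1{\sqrt T}\int_0^T(s^\top\Gamma^{-1}\sigma)(X_t)\,dB_t-\frac12\pi(s^\top\Gamma^{-1}s)+o_P(1).\tag{23}$$

(i) It suffices to show that every sequence $z_T\in\mathcal Z_T(M)$ has a subsequence along which $\sqrt T(\hat\theta_T-\theta_T)\to_{\mathcal L}Z$ under $\mathbb P_{z_T}$. The quantities $h_T=\sqrt T(\theta_T-\theta_0)$ and $\nu_T=\sqrt T(\pi_T-\pi)\in\mathcal M$ are bounded. By (6)-(7),
$$s_T=ah_T+K\nu_T+o(1),\qquad\nu_T=Js_T+o(1).$$
Since $K$ is compact, $(h_T,s_T)$ converges along a subsequence to some $(h,s)$. The limit satisfies $s=ah+Rs$, so it belongs to $\mathcal T$.

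By (C), $Z_T$ and the stochastic integral in (23) are jointly asymptotically normal. Their covariance is $\pi(g_*^\top s)$, which equals $h$ by (9). By (16) and Le Cam's third lemma, $\sqrt T(\hat\theta_T-\theta_0)\to_{\mathcal L}\mathcal N_p(h,C_*)$ under $\mathbb P_{z_T}$. Subtracting $h_T$ gives the claim.

(ii) Let $v$ be in the range of $C_*$. By Proposition 4, we may apply Proposition 3 to $(h,s)=(C_*v,\Gamma g_*v)$, with $t=T^{-1/2}$. For $v=0$ we take the pair $z_0$. We obtain stationary pairs $z_{T,v}$ such that $\sqrt T(\theta_{T,v}-\theta_0)\to C_*v$. For these pairs, (23) reads
$$v\cdot Z_T-\tfrac12v^\top C_*v+o_P(1).$$
For $v$ in a finite set, they all belong to $\mathcal Z_T(M)$ when $M$ and $T$ are large. The result follows from (D). $\square$

**Proof of Corollary 2.** Assumption [H1] follows from the growth conditions. Every $S_z$ is nonincreasing and $\sup S_0'<0$. Choose $r_0$ such that $S_0(r_0)\le-2$ and $S_0(-r_0)\ge2$. For $z$ close to $z_0$, we have $S_z(r_0)\le-1$ and $S_z(-r_0)\ge1$. Monotonicity then gives [H2]-[H3].

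Let $f\in\ker A^*$, and omit $\theta_0$ from the notation. Then $f=u_{\Psi f}'$ has polynomial growth. The Poisson equation is an ordinary differential equation, which shows that $f$ is $C^2$. Differentiating it, and using that $\Phi'$ is even, we get
$$L_{S_0}f(x)=b'(x)f(x)+\int\Phi'(x-y)\big(f(x)-f(y)\big)\pi(dy).$$
For a smooth compactly supported $\chi$, integration by parts gives
$$\pi(\chi^2fL_{S_0}f)=-\tfrac{\sigma^2}2\,\pi\big([(\chi f)']^2-(\chi')^2f^2\big).$$
Take $0\le\chi\le1$, equal to $1$ on $[-n,n]$, with $|\chi'|\le1$, and let $n\to\infty$. Fatou's lemma and dominated convergence yield
$$\frac{\sigma^2}2\pi\big((f')^2\big)+\pi(b'f^2)+\frac12\iint\Phi'(x-y)\big(f(x)-f(y)\big)^2\pi(dx)\pi(dy)\le0.$$
All three terms are nonnegative, so $f$ is constant and $\pi(b'f^2)=0$.

In case (a), $f=0$, and we take the trivial group. In case (b), we take $\mathcal G=\{\pm1\}$; invariant fields are odd, and an odd constant is zero. In both cases [H4] holds, and $A$ is invertible on $\mathbb H_{\mathcal G}$ by the Fredholm alternative.

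By uniqueness of the invariant law (of the centered one in case (b)), the pairs given by Proposition 3 are $(\theta_0+th,\pi_{\theta_0+th})$. So the partial derivatives of $\theta\mapsto S_\theta(\cdot,\pi_\theta)$ at $\theta_0$ exist in $\mathbb H$ and are the columns of $A^{-1}a$. Proposition 4 (iii) and Theorem 1 conclude the proof. $\square$

## 10. Proofs of Section 5

**Proof of Lemma 1.** We use Yoshihara's decoupling argument [26]. Let $\Xi$ be a function of $(\bar X_{t_1},\dots,\bar X_{t_k})$, $k\le4$, with polynomial growth. Suppose that $t_i$ is the smallest or the largest of the times, at distance $g$ from the others, and that $\Xi$ has $\pi$-mean zero in its $i$-th argument.

By the Markov property and Proposition 1 (i), since $\Delta\le1$, the joint law is within $Ce^{-\gamma g}$ in total variation of the law under which $\bar X_{t_i}$ is independent of the other variables. Under the latter, $\Xi$ has mean zero. Its second moment is bounded under both laws, so the Cauchy-Schwarz inequality gives
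$$|\mathbb E\,\Xi|\lesssim e^{-\gamma g/2}.\tag{24}$$

(i) Let $H_c(x,y)=H(x,y)-\pi(H(x,\cdot))$. The quantity to be bounded equals
$$T^{-3}\int_{[0,T]^3}\mathbb E\big[H_c(\bar X_r,\bar X_s)\cdot H_c(\bar X_r,\bar X_t)\big]\,dr\,ds\,dt.$$
At least one of $s,t$ is the smallest or the largest of the three times. Applying (24) to that variable shows that the integral is $O(T^2)$.

(ii) We may center $H$ in both variables. The second moment is then $T^{-4}$ times the integral, over four times, of the expectation of a function centered in each of its four arguments. For ordered times $t_1\le\dots\le t_4$, apply (24) at both ends and take the geometric mean. This gives the bound $Ce^{-\gamma(t_2-t_1)/4}e^{-\gamma(t_4-t_3)/4}$, whose integral is $O(T^2)$.

(iii) Assume $\Delta>0$. On a sampling interval $[t_i,t_i+\Delta)$,
$$U(X_t)-U(X_{t_i})=\int_{t_i}^tL_{S_0}U(X_s)\,ds+\int_{t_i}^t(\nabla U\,\sigma)(X_s)\,dB_s.$$
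The first terms contribute $O(\Delta|I|)$ in $\mathbb L^2$. After multiplication by $M(X_{t_i})$ and integration in $t$, the second terms form $|I|/\Delta$ martingale differences, each of $\mathbb L^2$ norm $O(\Delta^{3/2})$. Their sum is $O(\Delta|I|^{1/2})$ in $\mathbb L^2$. $\square$

**Proof of Lemma 2.** Set $H(x,y)=\mathbf e(x)\varphi_0(x,y)$ and $\psi(y)=\int H(x,y)\pi(dx)$. The components of $\psi$ are the $\Psi e_k$. Let $u$ be the vector with components $u_{\Psi e_k}$. Then $F=\mathbf e-\nabla u$, and $|u|_{q+1}\lesssim1$ by (3).

*Step 1: martingale approximation.* For an interval $I=[t_1,t_2]$ as in Lemma 1 (iii), set
$$\xi(I)=\int_I(F\sigma)(X_t)\,dB_t,\qquad\eta(I)=\int_I\mathbf e(\bar X_t)\big(dX_t-S_0(\bar X_t)dt\big)-\int_I\big(\psi(\bar X_t)-\pi(\psi)\big)dt.$$
Itô's formula for $u$ gives
$$\begin{aligned}\eta(I)-\xi(I)={}&u(X_{t_2})-u(X_{t_1})+\int_I\big(\mathbf e(\bar X_t)-\mathbf e(X_t)\big)\sigma(X_t)\,dB_t\\&+\int_I\mathbf e(\bar X_t)\big(S_0(X_t)-S_0(\bar X_t)\big)dt+\int_I\big(\psi(X_t)-\psi(\bar X_t)\big)dt.\end{aligned}$$
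Since $\mathbf e$ is Lipschitz uniformly in $N$, the stochastic integral has second moment $O(\Delta|I|)$. Lemma 1 (iii) applies to the last two integrals. Thus
$$\mathbb E|\eta(I)-\xi(I)|^2\lesssim1+\Delta^2|I|^2.\tag{25}$$
We have $(\hat\mu\otimes\nu)(H)=\nu(\psi)+(\nu\otimes\nu)(H)$, and so $G(\theta_0)=T^{-1}\eta([0,T])-(\nu\otimes\nu)(H)$. By (25), Lemma 1 (ii) and (15),
$$\sqrt T\,G(\theta_0)=Y_T+O_P(T^{-1/2}+\sqrt T\Delta)=Y_T+O_P(\sqrt\lambda).\tag{26}$$

*Step 2: the preliminary estimator.* We have
$$G(\theta)-G(\theta_0)=-\iint\mathbf e(x)(\varphi_\theta-\varphi_0)(x,y)\,\hat\mu(dx)\hat\mu(dy).$$
By [H1], the first two derivatives of $G$ are $O_P(1)$ uniformly on $\Theta$. By Lemma 1 and (26), for each $\theta$,
$$|G(\theta)|^2\to\sum_{k\ge1}\big(e_k,S_\theta(\cdot,\pi)-S_0\big)^2\quad\text{in probability}.$$
The bound on the first derivative makes this convergence uniform on $\Theta$. The limit is continuous and, by [S1], vanishes only at $\theta_0$. Hence $\tilde\theta$ is consistent.

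By Lemma 1, $-\partial_\theta G(\theta_0)=D+O_P(T^{-1/2})$. Taylor's formula and the inequality $|G(\tilde\theta)|\le|G(\theta_0)|$ give
$$|D(\tilde\theta-\theta_0)|\le2|G(\theta_0)|+o_P(1)\,|\tilde\theta-\theta_0|.$$
Since $(D^\top D)^{-1}$ is bounded, $\tilde\theta-\theta_0=O_P(T^{-1/2})$. The bound on $\hat D-D$ follows. Taylor's formula at $\tilde\theta$ gives $G(\tilde\theta)+\hat D(\tilde\theta-\theta_0)=G(\theta_0)+O_P(T^{-1})$. With (26), this proves (20).

*Step 3: the covariance.* Write $\xi_j=\xi(I_j)$. We have $\eta(I_j)-\hat\xi_j=\int_{I_j}\varrho(\bar X_t)\,dt$, where
$$\varrho=\mathbf e\,\big(S_{\tilde\theta}(\cdot,\hat\mu)-S_0\big)+(\hat\psi-\psi)-\hat\mu(\hat\psi-\psi)-\nu(\psi).$$
By Step 2 and [H1], replacing $\tilde\theta$ by $\theta_0$ changes $\varrho$ by $O_P(T^{-1/2})$ in $\mathbb L^2(\hat\mu)$. After this replacement, the first two terms are $\int H(\cdot,y)\nu(dy)$ and $\int H(x,\cdot)\nu(dx)$. Lemma 1 (i) applies to them and to $\nu(\psi)$, and the third term is bounded by the norm of the second. So $\hat\mu(|\varrho|^2)=O_P(T^{-1})$. By the Cauchy-Schwarz inequality,
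$$\frac1T\sum_j|\hat\xi_j-\eta(I_j)|^2\le3\sqrt T\,\hat\mu(|\varrho|^2)=O_P(T^{-1/2}).$$
There are at most $\sqrt T$ blocks, and $\Delta|I_j|$ is bounded. With (25), we obtain $T^{-1}\sum_j|\hat\xi_j-\xi_j|^2=O_P(T^{-1/2})$. Since $T^{-1}\sum_j|\xi_j|^2=O_P(1)$, it follows that
$$\Big|\hat\Sigma-\frac1T\sum_j\xi_j\xi_j^\top\Big|=O_P(T^{-1/4}).$$

The matrices $\xi_j\xi_j^\top-\int_{I_j}(F\Gamma F^\top)(X_t)dt$ are martingale differences. Their second moments are $O(T)$ by the Burkholder-Davis-Gundy inequality, whose constant does not depend on the dimension. Their sum divided by $T$ is therefore $O_P(T^{-1/4})$. Finally, Lemma 1 (i) with $\Delta=0$ gives
$$\frac1T\int_0^T(F\Gamma F^\top)(X_t)\,dt=\Sigma+O_P(T^{-1/2}).$$
This proves (19). $\square$

**Proof of Lemma 3.** (i) The vector $w$ minimizes $y^\top\Sigma_\lambda y$ under the constraint $D^\top y=v$, and the minimum is $v^\top C_\lambda v$. For $y\in\mathbb R^N$ and $f=\sum_ky_ke_k$, we have $D^\top y=a^*f$ and $F^\top y=A^*f$. So $F^\top w\in\mathcal A_v$, and (8) gives
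$$v^\top C_\lambda v=v^\top C_*v+\|F^\top w-g_*v\|_\Gamma^2+\lambda|w|^2.$$
It therefore suffices to prove that $\limsup v^\top C_\lambda v\le v^\top C_*v$.

Write $g_*v=A^*f_*$ with $a^*f_*=v$, and approximate $f_*$ by finite combinations of the $e_k$. The map $a^*$ sends their span onto $\mathbb R^p$. Adding small multiples of $p$ fixed combinations, we can therefore impose $a^*f=v$ exactly. Thus, for each $\varepsilon>0$, there is a fixed finite combination $f=\sum_k y_ke_k$ with $a^*f=v$ and $\|A^*f\|_\Gamma^2\le v^\top C_*v+\varepsilon$. For large $N$, the vector $y$ satisfies the constraint, so
$$v^\top C_\lambda v\le v^\top C_*v+\varepsilon+\lambda|y|^2.$$
Let $T\to\infty$, and then $\varepsilon\to0$.

(ii) Set $w_1=w+\hat D(\hat D^\top\hat D)^{-1}(D-\hat D)^\top w$. Then $\hat D^\top w_1=v$ and, by (19) and (i), $|w_1-w|=O_P(T^{-1/2}|w|)=o_P(1)$.

The vector $y=\hat w-w_1$ satisfies $\hat D^\top y=0$. Since $\hat\Sigma_\lambda\hat w$ lies in the range of $\hat D$, we have $y^\top\hat\Sigma_\lambda\hat w=0$. Using $\Sigma_\lambda w=DC_\lambda v$, we obtain
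$$\lambda|y|^2\le y^\top\hat\Sigma_\lambda y=-y^\top\hat\Sigma_\lambda w_1=-y^\top\Big[\hat\Sigma_\lambda(w_1-w)+(\hat\Sigma-\Sigma)w+(D-\hat D)C_\lambda v\Big].$$
By (19) and (i), the bracket is $O_P\big(T^{-1/4}(1+|w|)\big)=o_P(T^{-1/4}\lambda^{-1/2})$. Hence $|y|=o_P(T^{-1/4}\lambda^{-3/2})$, which is $o_P(1)$ because $\lambda\ge T^{-1/6}$. $\square$
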